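# Feasible optimal selection among many-regressor heteroskedastic regressions: one correct candidate and leverages up to one half

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heteroskedasticity-robust Akaike criterion AICm is known to be asymptotically optimal when all candidate regressions have negligible dimension relative to the sample size, or when all of them are asymptotically correctly specified. Its feasible version has been justified only in the second case. We construct a feasible selection rule that is optimal in both cases and in a third: a single candidate, of unknown identity, is asymptotically correct, and no leverage exceeds one half. The candidates may be non-nested, with dimensions proportional to the sample size. We assume independent errors with variances bounded away from zero and infinity, a tail condition tied to the size of the candidate set, and vanishing leverages in candidates of negligible relative dimension. The rule estimates penalty differences from products of residuals of different regressions. The bound one half is sharp: over designs obeying any larger bound, no feasible rule is uniformly optimal. For candidates of proportional dimension, we also find the order of the minimax excess loss ratio when the best specification is nearly correct and the leverage bound is near one half.

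**Keywords:** linear regression, model selection, Akaike information criterion, many regressors, heteroskedasticity, leverage, asymptotic optimality.

## 1 Introduction

A researcher usually compares regressions because some of them may be wrong and she does not know which. This is awkward for criteria in the tradition of Akaike (1973) and Mallows (1973). Under heteroskedasticity, the appropriate penalty is a leverage-weighted sum of error variances, and the residuals of a wrong model mix these variances with specification errors. When the number of regressors is proportional to the sample size, the resulting distortion is as large as the loss being minimized.

Li (1987) and Shao (1997) developed the theory of asymptotically optimal selection under homoskedasticity. Andrews (1991) extended Li's results to heteroskedastic errors. His generalized Mallows criterion requires known variances, and his result for cross-validation concerns situations where the best attainable loss vanishes. Anatolyev (2021) made the generalized Mallows criterion feasible with many regressors. He used the variance estimates of Kline, Saggio and Sølvsten (2020), which are unbiased if the regression that supplies them is correct.

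The closest work is Anatolyev (2026), which introduces AICm. Its Theorem Om establishes optimality of the infeasible AICm under either of two conditions: every candidate is *moderately large*, meaning that its dimension is $o(n)$ (Condition M), or every candidate is asymptotically correct (Condition G). The feasible AICm is justified under Condition G only. A candidate set that mixes *really large* models, of dimension proportional to $n$, with asymptotically misspecified ones is left uncovered.

We treat such sets. The main result, Theorem Ox, gives a feasible rule that is optimal under Condition M, under Condition G, and under a new Condition E. The new condition asks that one candidate be asymptotically correct and that leverages be at most $1/2$. The good candidate need not be known, the others may be arbitrarily bad, and the pooled regressors may span $\mathbb R^n$, so that there is no encompassing regression to estimate variances from. The magnitude of the regression function is unrestricted. Besides conditions on the errors, the size of the candidate set and two tuning sequences, the theorem requires that moderately large candidates have vanishing leverages. For really large candidates, uniformly integrable squared errors suffice, and there may be $e^{o(n)}$ candidates.

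Neither leverage restriction can be deleted. In particular, if leverages may reach $1/2+\eta$ for some $\eta>0$, then no feasible rule is uniformly optimal, even with Gaussian errors and an exactly correct candidate. Theorem Mx quantifies this for really large candidates. If the smallest misspecification is at most $\delta$, with $\delta$ and $|\eta|$ small, the minimax excess loss ratio is of order $\sqrt{\delta+\eta}$ for $\eta\ge0$ and of order $\delta/(|\eta|+\sqrt\delta)$ for $\eta<0$.

Several ingredients are borrowed. Estimating variances through the Hadamard square of one residual projection goes back to Hartley, Rao and Kiefer (1969). Cattaneo, Jansson and Newey (2018) control this matrix by diagonal dominance when leverages are bounded away from $1/2$ from below; see also Dobriban and Su (2018) and, on identification, Chen (2026). These papers work with one given regression. We use the Hadamard product of two different projections, and estimate only a difference of penalties, which remains possible at leverage exactly $1/2$. That a product of two residuals has a product bias is familiar from doubly robust estimation (Newey and Robins 2018). Selection by pairwise comparisons follows Birgé (2006) and Goldenshluger and Lepski (2011). The lower bound uses the two-point method with a random mean imitating a change in variances, a device found in Wang, Brown, Cai and Levine (2008), among others.

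Section 2 constructs the rule. Section 3 bounds its loss and establishes optimality. Section 4 derives the limits of feasible selection, and Section 5 concludes. Proofs are in the Appendix.

## 2 Cross-residual criterion

### 2.1 Setup with misspecification

Let $y=g+e$, where $g\in\mathbb R^n$ is the regression function at the sample points. The errors $e_i$ are independent, with mean zero and variances $\sigma_i^2$. We condition on the regressors and treat them and $g$ as nonrandom. All objects may change with $n$.

Each model $q$ in a finite set $Q$ has an orthogonal projection matrix $P_q$ of rank $m_q$. Put $M_q=I_n-P_q$, $\hat e_q=M_qy$ and $RSS_q=\hat e_q'\hat e_q$. Define

$$B_q=g'M_qg,\qquad V_q=\sum_{i=1}^nP_{q,ii}\sigma_i^2,\qquad R_q=B_q+V_q,\qquad R_*=\min_{q\in Q}R_q .$$

The misspecification of model $q$ is $\Delta_g(q)=B_q/n$. Its loss is

$$L(q)=\frac{\|g-P_qy\|^2}{n}=\frac{B_q+e'P_qe}{n},$$

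with expectation $R_q/n$. A selected model $\hat q$ is *asymptotically optimal* if $L(\hat q)/\min_{q}L(q)\to^P1$.

The maximal leverage and the surplus leverages of model $q$ are

$$h_q=\max_iP_{q,ii},\qquad s_{q,i}=\max\{P_{q,ii}-\tfrac12,\,0\},\qquad S_q=\sum_{i=1}^ns_{q,i}.$$

We write $s_q$ for the vector $(s_{q,i})_{i=1}^n$.

### 2.2 Assumptions

**Assumption 1.** *There are constants $0<\underline C_\sigma\le\overline C_\sigma$ such that $\underline C_\sigma\le\sigma_i^2\le\overline C_\sigma$ for all $i$ and $n$, and one of the following holds:*

*(a) for some $r\ge2$, the moments $E|e_i|^{2r}$ are uniformly bounded, and $\omega_n\equiv\sum_{q\in Q}R_q^{-r/2}\to0$;*

*(b) the $e_i^2$ are uniformly integrable over $i$ and $n$, $\log|Q|=o(n)$, and $\liminf R_*/n>0$.*

Part (a) is the usual condition of Li (1987) and Andrews (1991). Theorem Om assumes eight moments, which corresponds to $r=4$. Its statement does not list the summability condition, but its proof relies on Andrews's theorem, which uses one. Part (b) is designed for really large models.

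The rule has two nonrandom tuning sequences, $\varepsilon$ and $v$.

**Assumption 2.** *For large $n$, $0\le\varepsilon\le\underline C_\sigma$ and $v\ge8\overline C_\sigma$. If Assumption 1(a) is the one invoked, then also $\omega_n=o(\varepsilon^r)$.*

Letting $\varepsilon\to0$ and $v\to\infty$ avoids any knowledge of the variance bounds. In case (b) one may take $\varepsilon=0$. In case (a), if $\sum_qm_q^{-r/2}\to0$, one may take $\varepsilon=(\sum_qm_q^{-r/2})^{1/(2r)}$. The value of $v$ is irrelevant when no leverage exceeds $1/2$.

### 2.3 Cross-residual penalties

Since $E[RSS_q]=\sum_i\sigma_i^2+B_q-V_q$, an estimate of $V_q-V_p$ lets us compare both the biases and the risks of models $q$ and $p$.

Let $w$ be the vector with entries $w_i=P_{q,ii}-P_{p,ii}$. Given symmetric matrices $A_1,A_2$ and a nonnegative vector $\nu$, form the statistic

$$\sum_{i=1}^n\lambda_i\,(A_1y)_i\,(A_2y)_i,\qquad \lambda=\big(A_1\odot A_2+\operatorname{dg}\nu\big)^{+}w. \tag{2.1}$$

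Here $\odot$ is the Hadamard product, $\operatorname{dg}\nu$ is the diagonal matrix with diagonal $\nu$, and $^+$ is the Moore–Penrose inverse. We use two instances of (2.1). The second involves a reference model $b\in Q$.

| statistic | $A_1$ | $A_2$ | $\nu$ |
|---|---|---|---|
| $T(q,p)$ | $M_q$ | $M_p$ | $s_q+s_p$ |
| $T_b(q,p)$ | $M_b$ | $(M_q+M_p)/2$ | $(s_b+s_q+s_p)/2$ |

Both statistics change sign when $q$ and $p$ are interchanged.

**Theorem Ux.** *If $h_q,h_p\le1/2$, then*

$$\big|E[T(q,p)]-(V_q-V_p)\big|\le2\sqrt{B_qB_p}.$$

Thus $T(q,p)$ is exactly unbiased if either model is correct, whichever it is. The matrix $M_q\odot M_p$ is allowed to be singular.

### 2.4 Selection procedure

The first step chooses a reference model with a small bias:

$$\hat b=\arg\min_{q}\max_{p}U(q,p),\qquad U(q,p)=RSS_q-RSS_p+T(q,p)+\varepsilon(m_q-m_p)+v(S_q-S_p).$$

The second step uses the reference model to compare risks:

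$$\hat q_x=\arg\min_{q}\max_{p}D(q,p),\qquad D(q,p)=RSS_q-RSS_p+2T_{\hat b}(q,p)+v(S_q-S_p).$$

The index $x$ stands for "cross-residual." Ties are broken by any fixed ordering.

One amendment is needed to cover Condition G when the good models have high leverages. Let $\tilde q$ maximize $RSS_q$, and set

$$\hat q=\begin{cases}\hat q_x,& h_{\tilde q}\le1/2,\\ \tilde q,& h_{\tilde q}>1/2.\end{cases} \tag{2.2}$$

The reason is that, among correct models, the one with the largest residual sum of squares has absorbed the least noise. The second line of (2.2) serves only this purpose. It is never used if all leverages are at most $1/2$.

### 2.5 Relation to other criteria

If $p$ is the model without regressors and $h_q\le1/2$, then

$$T(q,p)=\sum_{i=1}^nP_{q,ii}\,\frac{y_i\hat e_{q,i}}{M_{q,ii}}.$$

This is the leave-one-out estimate of $V_q$ in the feasible AICm penalty. The statistic (2.1) replaces the factor $y_i$ with a residual from a rival model.

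The existing criteria can fail when only one candidate is correct. Recall that

$$AIC_m(q)=\log RSS_q+\frac{2V_q}{\sum_i\sigma_i^2-V_q}.$$

Take standard normal errors and two models. The first has vanishing maximal leverage and $\Delta_g=3/4$. The second is correct, with all leverages equal to $1/2$. Their losses converge to $3/4$ and $1/2$.

The values of $AIC_m-\log n$ converge to $\log(7/4)\approx0.56$ and $2-\log2\approx1.31$. The leave-one-out cross-validation scores converge to $7/4$ and $2$. Both criteria choose the first model, and the loss ratio tends to $3/2$.

## 3 Asymptotic properties

### 3.1 A bound on the loss

We begin with a bound that does not require any model to be correct. Define

$$F_q=B_q+\varepsilon m_q+vS_q,\qquad F_*=\min_qF_q,\qquad \gamma=\min_q\frac{R_q-R_*+vS_q}{R_*}.$$

The quantity $F_*$ measures the quality of the best reference model. The quantity $\gamma$ is the cost of avoiding surplus leverage. It is zero if a risk-minimizing model has leverages at most $1/2$.

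**Theorem Rx.** *There is an absolute constant $K$ with the following property. Let Assumptions 1 and 2 hold, let $\gamma\le1$, and put $h_*=\max\{h_q:R_q\le KR_*\}$. Then*

$$\frac{L(\hat q_x)}{\min_qL(q)}\le1+K\left(h_*\sqrt{\frac{F_*}{R_*}}+\gamma+\frac{\overline C_\sigma}{v}\,\frac{F_*}{R_*}\right)+o_P(1). \tag{3.1}$$

Under these assumptions $F_*\le2R_*$. The first term in parentheses is therefore small if competitive models have small leverages, and also if some low-leverage candidate is nearly correct. Only one reference model and one nearly optimal model need to have little surplus leverage. The remaining candidates may even have leverages equal to one.

### 3.2 Asymptotic optimality

The first two conditions below are those of Theorem Om. Given the variance bounds, our form of Condition M is equivalent to the original.

**Condition M:** $\max_{q\in Q}m_q/n\to0$.

**Condition G:** $\max_{q\in Q}\Delta_g(q)\to0$.

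**Condition E:** $\min_{q\in Q}\Delta_g(q)\to0$ and $\max_{q\in Q}h_q\le1/2$.

We also require that moderately large models have vanishing leverages.

**Condition L:** for each $t>0$ there is $u>0$ such that, for large $n$, every $q\in Q$ with $m_q\le un$ has $h_q\le t$.

Condition L is vacuous if all candidates are really large. It also follows from the bound $h_q=O(m_q/n)$ that is customary in the theory of cross-validation.

**Theorem Ox.** *Let Assumptions 1 and 2 hold with $\varepsilon\to0$ and $v\to\infty$, and let Condition L hold. If Condition M, Condition G or Condition E is satisfied, then the model $\hat q$ in (2.2) is asymptotically optimal over $Q$.*

Compared with Theorem Om, the rule does not use the error variances, and Condition E replaces the largest misspecification with the smallest. The added hypothesis is Condition L. Corollary MxL below shows that no feasible rule can match Theorem Om if it is simply deleted.

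Compared with the result for the feasible AICm, Conditions M and E are both new. We also dispense with three requirements of that result: $\sum_ig_i^4=O(n)$, leverages bounded away from one in all models, and integrability of negative powers of the residual variance. In place of Condition L, that result assumes $n^{-1}\sum_iP_{q,ii}^4=O(m_q^4/n^4)$. Neither of these two leverage conditions implies the other.

## 4 Limits of feasible selection

Let $\mathcal C_n(\delta,\eta)$ consist of all candidate sets, regression functions and error distributions such that:

- $|Q|\le n$, and every $q\in Q$ has $m_q\ge n/50$ and $h_q\le1/2+\eta$;
- $\min_q\Delta_g(q)\le\delta$;
- the errors are independent with mean zero, $1\le\sigma_i^2\le3$ and $E[e_i^4]\le27$.

A *feasible rule* is any possibly randomized choice $\check q\in Q$ based on $y$ and the regressors. It may depend on $\delta$ and $\eta$. The *minimax excess loss ratio* $\mathcal R(\delta,\eta)$ is the infimum of those $t\ge0$ for which some feasible rule satisfies

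$$\sup_{\mathcal C_n(\delta,\eta)}\Pr\Big\{L(\check q)>(1+t)\min_qL(q)\Big\}\to0 .$$

**Theorem Mx.** *There is an absolute constant $K$ such that, for $0\le\delta\le1/1200$ and $|\eta|\le1/1200$,*

$$\frac{\psi(\delta,\eta)}8\le\mathcal R(\delta,\eta)\le K\psi(\delta,\eta),\qquad \psi(\delta,\eta)=\begin{cases}\sqrt{\delta+\eta},&\eta\ge0,\\[4pt] \dfrac{\delta}{|\eta|+\sqrt\delta},&\eta<0.\end{cases}$$

For $\eta\ge-\sqrt\delta$, the upper bound is attained by $\hat q_x$ with $\varepsilon=0$ and $v=24$, without knowledge of $\delta$ or $\eta$. For $\eta<-\sqrt\delta$, it is attained by a variant whose second step uses the Hadamard variance estimates from model $\hat b$.

Below the threshold, the cost of a small misspecification is linear in $\delta$, with a slope that explodes as leverages approach $1/2$. At the threshold the cost is of order $\sqrt\delta$. Above it, a cost of order $\sqrt\eta$ remains even when one candidate is exactly correct.

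The construction behind the lower bound has two further consequences.

**Corollary MxE.** *For every $\eta>0$ and every feasible rule, there is a sequence in $\mathcal C_n(0,\eta)$, with four candidates, Gaussian errors and $\sum_ig_i^4=O(n)$, along which the rule is not asymptotically optimal.*

**Corollary MxL.** *For every feasible rule, there is a sequence with four candidates of diverging dimension, Gaussian errors and leverages at most $0.51$, satisfying Assumption 1(a) and both Conditions M and G, along which the rule is not asymptotically optimal.*

Hence the bound $1/2$ in Condition E cannot be raised, and Condition L cannot be removed from Theorem Ox.

## 5 Concluding remarks

Under the assumptions of Theorem Ox, optimal selection with unknown heteroskedasticity does not require every candidate to be asymptotically correct, or knowledge of which one is. One such candidate is enough when leverages are at most one half.

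The lower bounds concern worst cases over designs, so particular high-leverage designs may still permit optimal selection. We have not optimized constants or studied finite-sample performance. The rule solves on the order of $|Q|^2$ linear systems, and a cheaper implementation would be useful for large candidate sets.

## A Appendix

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a random variable, $\|\cdot\|_{L^s}$ is the $L^s$ norm.

### A.1 Auxiliary Lemmas

**Lemma W.** *(i) Let $A_1,A_2$ be symmetric with eigenvalues in $[0,1]$, let $\nu\ge0$ and $\kappa\ge0$, and suppose that for all $i$,*

$$\rho_i\equiv\nu_i+\tfrac12(A_{1,ii}+A_{2,ii}-1)\ge0,\qquad |w_i|\le\kappa\rho_i .$$

*Then $\max_i|\lambda_i|\le\kappa$ in (2.1). The statistic (2.1) equals $y'Cy$ for a symmetric matrix $C$ satisfying*

$$C_{ii}=w_i-\nu_i\lambda_i,\qquad\|C\|\le\kappa,\qquad\|C\|_F^2\le\kappa\sum_i|w_i|,$$

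$$|g'Cg|\le\kappa\|A_1g\|\,\|A_2g\|,\qquad\|Cg\|\le\kappa\big(\|A_1g\|+\|A_2g\|\big).$$

*(ii) The hypotheses of (i) hold with $\kappa=2$ for $T(q,p)$, and with $\kappa=\min\{4,\,8\max(h_q,h_p)\}$ for $T_b(q,p)$.*

**Proof of Lemma W.** (i) Let $H=A_1\odot A_2+\operatorname{dg}\nu$. Fix $i$ and write $a_k=A_{k,ii}$. Since $A_k^2\preceq A_k$, we have $\sum_{j\ne i}A_{k,ij}^2\le a_k-a_k^2$. Therefore

$$H_{ii}-\sum_{j\ne i}|H_{ij}|\ge\nu_i+a_1a_2-\frac{a_1-a_1^2+a_2-a_2^2}{2}=\rho_i+\frac{(a_1+a_2-1)^2}{2}\ge\rho_i .$$

So $H$ is diagonally dominant and positive semidefinite.

For $t>0$, let $\lambda^t=(H+tI_n)^{-1}w$. At an index $i$ maximizing $|\lambda_i^t|$,

$$(\rho_i+t)|\lambda_i^t|\le|w_i|\le\kappa\rho_i,$$

so $\max_i|\lambda_i^t|\le\kappa$. Boundedness as $t\to0$ implies that $w$ is orthogonal to the kernel of $H$. Hence $\lambda^t\to H^+w=\lambda$, with $H\lambda=w$ and $\max_i|\lambda_i|\le\kappa$.

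Put $\Lambda=\operatorname{dg}\lambda$ and $C=(A_1\Lambda A_2+A_2\Lambda A_1)/2$. Then $C_{ii}=((A_1\odot A_2)\lambda)_i=w_i-\nu_i\lambda_i$. Moreover,

$$\|C\|_F^2\le\operatorname{tr}(\Lambda A_1^2\Lambda A_2^2)\le\operatorname{tr}(\Lambda A_1\Lambda A_2)=\lambda'(A_1\odot A_2)\lambda\le\lambda'w\le\kappa\sum_i|w_i| .$$

The other bounds follow from $\|\Lambda\|\le\kappa$ and $\|A_k\|\le1$.

(ii) Let $l\ge l'$ be the numbers $P_{q,ii}$ and $P_{p,ii}$ in decreasing order. Then $|w_i|=l-l'$ and $s_{q,i}+s_{p,i}\ge\max(l-\frac12,0)$. For $T(q,p)$,

$$\rho_i\ge l-\tfrac12+\tfrac12(1-l-l')=\tfrac12|w_i| .$$

For $T_b(q,p)$, put $\bar l=\max(l,1-l)$. Then

$$\rho_i=\tfrac12\big(s_{b,i}+\tfrac12-P_{b,ii}\big)+\tfrac12\big(s_{q,i}+s_{p,i}+\tfrac12(1-l-l')\big)\ge\tfrac14(\bar l-l').$$

Since $l\le\bar l$, we have $l-l'\le(l/\bar l)(\bar l-l')$. Hence $|w_i|\le4(l/\bar l)\rho_i\le\min(4,8l)\,\rho_i$. □

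For the next lemma, define

$$\zeta_{1q}=\sum_iP_{q,ii}(e_i^2-\sigma_i^2),\qquad\zeta_{2q}=\sum_is_{q,i}(e_i^2-\sigma_i^2),$$

$$\zeta_{3q}=e'P_qe-V_q,\qquad\zeta_{4q}=g'M_qe .$$

Let $Z(q,p)$ and $Z_b(q,p)$ denote $2g'Ce+\sum_{i\ne j}C_{ij}e_ie_j$, where $C$ is the matrix of $T(q,p)$ and of $T_b(q,p)$, respectively. Put $W_q=R_*+B_q+\varepsilon m_q$. By Assumption 2, for large $n$,

$$\frac{\varepsilon}{\overline C_\sigma}R_q\le W_q\le R_*+\min(R_q,F_q). \tag{A.1}$$

**Lemma N.** *Under Assumptions 1 and 2, for any nonrandom sequences of models $a,p\in Q$,*

$$\xi\equiv6\max_{b,q\in Q}\max\left\{\frac{\sum_{k=1}^4|\zeta_{kq}|}{W_q},\ \frac{|Z(q,a)|}{W_q+W_a},\ \frac{|Z_b(q,p)|}{W_b+W_q+W_p}\right\}\to^P0 .$$

**Proof of Lemma N.** In this proof, $K$ denotes constants that do not depend on $n$ or on the models.

*Case (a).* For martingale differences $d_i$ and $s\ge2$, the inequalities of Burkholder (1973) and Minkowski give

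$$\Big\|\sum_id_i\Big\|_{L^s}^2\le K_s\sum_i\|d_i\|_{L^s}^2 .$$

Consequently, for a nonrandom vector $c$ and a nonrandom symmetric matrix $\Gamma$,

$$\Big\|\sum_ic_i(e_i^2-\sigma_i^2)\Big\|_{L^r}\le K\|c\|,\qquad\|c'e\|_{L^{2r}}\le K\|c\|,\qquad\Big\|\sum_{i\ne j}\Gamma_{ij}e_ie_j\Big\|_{L^{2r}}\le K\|\Gamma\|_F .$$

For the last bound, take $d_i=2e_i\sum_{j<i}\Gamma_{ij}e_j$, and use the independence of the two factors together with the second bound.

As $m_q\le R_q/\underline C_\sigma$, we obtain $\|\zeta_{kq}\|_{L^r}\le K\sqrt{R_q}$. By (A.1) and Markov's inequality, the first ratio exceeds $t$ for some $q$ with probability at most $K(t\varepsilon)^{-r}\omega_n\to0$.

Lemma W and $\sum_i|w_i|\le m_q+m_p$ give $\|Z_b(q,p)\|_{L^{2r}}\le K(R_b+R_q+R_p)^{1/2}$. So the third ratio exceeds $t$ for some $(b,q)$ with probability at most

$$K(t\varepsilon)^{-2r}\sum_{b,q}(R_b+R_q)^{-r}\le K(t\varepsilon)^{-2r}\omega_n^2\to0 .$$

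The same bound applies to the second ratio.

*Case (b).* There are at most $6|Q|^2$ variables to control. Each has the form

$$c'e+e'\Gamma e-E[e'\Gamma e].$$

By Lemma W, $\|\Gamma\|\le K$ and $\|c\|^2\le KW$, where $W\ge R_*\ge n/K$ is the corresponding denominator.

Fix $\tau>0$. Let $e_i^0$ be the centered version of $e_i1\{|e_i|\le\tau\}$, and let $e^1=e-e^0$. Then $E\|e^1\|^2\le n\alpha(\tau)$, where

$$\alpha(\tau)=\sup_{i,n}E\big[e_i^21\{|e_i|>\tau\}\big]\to0\quad\text{as }\tau\to\infty .$$

Replace $e$ by $e^0$, including inside the expectation. This changes each normalized variable by at most

$$K\left(\frac{\|e^1\|}{\sqrt n}+\frac{Y+E[Y]}{n}\right),\qquad Y=\|e^1\|\big(2\|e\|+\|e^1\|\big).$$

This bound is common to all the variables, and its mean is at most $K\sqrt{\alpha(\tau)}$.

The $e_i^0$ are independent, centered and bounded by $2\tau$. Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin 2013) give, with an absolute $c_0>0$,

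$$\Pr\{|c'e^0|>x\}\le2\exp\Big(-\frac{c_0x^2}{\tau^2\|c\|^2}\Big),$$

$$\Pr\big\{|e^{0\prime}\Gamma e^0-E[e^{0\prime}\Gamma e^0]|>x\big\}\le2\exp\Big(-c_0\min\Big\{\frac{x^2}{\tau^4\|\Gamma\|_F^2},\frac{x}{\tau^2\|\Gamma\|}\Big\}\Big).$$

Take $x=tW$ and use $\|\Gamma\|_F^2\le Kn$. Both probabilities are then at most $2e^{-c_1n}$, with $c_1>0$ not depending on $n$ or on the variable. Since $\log|Q|=o(n)$, the union bound tends to zero. Letting $\tau\to\infty$ completes the proof. □

### A.2 Proofs of Theorems

Regression algebra gives

$$RSS_q=e'e+B_q-V_q+2\zeta_{4q}-\zeta_{3q},\qquad nL(q)=R_q+\zeta_{3q}. \tag{A.2}$$

By Lemma W, each of $T(q,p)$ and $T_b(q,p)$, with its own $C$, $Z$, $\nu$ and $\lambda$, equals

$$V_q-V_p+g'Cg+Z+\zeta_{1q}-\zeta_{1p}-\sum_i\nu_i\lambda_ie_i^2 . \tag{A.3}$$

For both statistics,

$$\Big|\sum_i\nu_i\lambda_ie_i^2\Big|\le2\sum_{j}\big(\overline C_\sigma S_j+|\zeta_{2j}|\big), \tag{A.4}$$

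where $j$ runs over the two or three models involved.

**Proof of Theorem Ux.** Here $\nu=0$, so by (A.3) the bias is $g'Cg$. Lemma W bounds it by $2\sqrt{B_qB_p}$ in absolute value. □

**Proof of Theorem Rx.** Let $a$ attain $F_*$, and let $q_0$ attain the minimum defining $\gamma$. Both are nonrandom. Take $\xi$ from Lemma N with this $a$ and with $p=q_0$. We work on the event $\xi\le1/24$, whose probability tends to one. Since $\varepsilon m_q\le V_q$,

$$F_*\le F_{q_0}\le R_{q_0}+vS_{q_0}=(1+\gamma)R_*\le2R_* .$$

*Step 1: the reference model.* By (A.2)–(A.4), for every $q$,

$$U(q,a)\ge F_q-F_*-2\sqrt{B_qB_a}-2\overline C_\sigma(S_q+S_a)-\frac\xi2(W_q+W_a).$$

Use $2\sqrt{B_qB_a}\le B_q/4+4B_a$, $2\overline C_\sigma\le v/4$ and (A.1) to obtain

$$U(q,a)\ge\tfrac12F_q-6F_*-\xi R_* .$$

Since $U$ is antisymmetric, $\max_pU(a,p)\le6F_*+\xi R_*$. The definition of $\hat b$ gives

$$U(\hat b,a)\le\max_pU(\hat b,p)\le\max_pU(a,p).$$

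Combining these inequalities,

$$F_{\hat b}\le24F_*+4\xi R_*\le49R_* . \tag{A.5}$$

*Step 2: comparison of risks.* Write $b=\hat b$ and $\kappa_q=\min\{4,8\max(h_q,h_{q_0})\}$. The randomness of $b$ is harmless, because $\xi$ is a maximum over all reference models. As $B_{q_0}\le2R_*\le2R_q$, the matrix of $T_b(q,q_0)$ satisfies

$$2|g'Cg|\le\kappa_q\sqrt{B_b}\big(\sqrt{B_q}+\sqrt{B_{q_0}}\big)\le3\kappa_q\sqrt{F_bR_q}.$$

By (A.2)–(A.4),

$$\begin{aligned}D(q,q_0)\ge{}&R_q-R_{q_0}+v(S_q-S_{q_0})-3\kappa_q\sqrt{F_bR_q}\\&-4\overline C_\sigma(S_b+S_q+S_{q_0})-\xi(W_b+W_q+W_{q_0}).\end{aligned}$$

Now $4\overline C_\sigma\le v/2$, $S_b\le F_b/v$, and $W_b+W_q+W_{q_0}\le F_b+6R_q$. Therefore $D(q,q_0)\ge R_q-R_*-\mathcal E_q$, where

$$\mathcal E_q=3\kappa_q\sqrt{F_bR_q}+2\gamma R_*+\Big(\frac{4\overline C_\sigma}{v}+\xi\Big)F_b+6\xi R_q .$$

Antisymmetry of $D$ and the definition of $\hat q_x$ give, as in Step 1,

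$$R_{\hat q_x}-R_*-\mathcal E_{\hat q_x}\le\max_p\,(R_*-R_p+\mathcal E_p). \tag{A.6}$$

*Step 3: only competitive models matter.* By (A.5) and $\kappa_q\le4$,

$$\mathcal E_q\le84\sqrt{R_*R_q}+29R_*+\tfrac14R_q\le\tfrac12R_q+K_1R_*,\qquad K_1=84^2+29 .$$

The maximum in (A.6) is thus at most $(K_1+1)R_*$. It is also nonnegative, so it is attained at a model with $R_p\le2(K_1+1)R_*$.

It follows from (A.6) that $R_{\hat q_x}\le K_0R_*$, where $K_0=4(K_1+1)$, and then that

$$R_{\hat q_x}-R_*\le2\max\{\mathcal E_q:R_q\le K_0R_*\}.$$

If $K\ge K_0$, every model in this maximum has $\kappa_q\le8h_*$. Substituting (A.5) gives, for a sufficiently large absolute $K$,

$$\frac{R_{\hat q_x}}{R_*}\le1+K\left(h_*\sqrt{\frac{F_*}{R_*}}+\gamma+\frac{\overline C_\sigma}{v}\frac{F_*}{R_*}+\sqrt\xi\right).$$

Finally, (A.1) and (A.2) imply

$$\max_q\big|nL(q)/R_q-1\big|\le\xi\to^P0, \tag{A.7}$$

and (3.1) follows. □

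**Proof of Theorem Ox.** It suffices to argue along subsequences on which $R_*/n\to\varrho\in[0,\infty]$. Theorem Rx shows that $\hat q_x$ is optimal in each of two situations.

(i) *Condition M holds, or $\varrho=0$.* All models with $R_q\le KR_*$ then have $m_q/n\to0$ uniformly. By Condition L, $h_*\to0$, and so $\gamma=0$ for large $n$. Since $F_*\le2R_*$ and $v\to\infty$, the right side of (3.1) tends to one.

(ii) *$\varrho>0$, and there are nonrandom models $p$ and $a$, with leverages at most $1/2$, such that $R_p-R_*=o(n)$ and $B_a=o(n)$.* Then $\gamma\to0$ and $F_*/R_*\le(B_a+\varepsilon n)/R_*\to0$.

Under Condition M or Condition E, one of these situations applies. Also $\hat q=\hat q_x$ for large $n$, because all leverages are then at most $1/2$.

Under Condition G, we have $\max_qW_q=O(n)$. By (A.2) and Lemma N, $RSS_q=e'e-R_q+o_P(n)$ uniformly in $q$. Hence

$$R_{\tilde q}=R_*+o_P(n). \tag{A.8}$$

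If $\varrho=0$, then $m_{\tilde q}/n\to^P0$. By Condition L, $\hat q=\hat q_x$ with probability tending to one, and (i) applies.

If $\varrho>0$, then $\tilde q$ is optimal by (A.7) and (A.8). Pass to a further subsequence on which

$$n^{-1}\min\{R_p-R_*:h_p\le1/2\}$$

converges in $[0,\infty]$, an empty minimum being infinite. If the limit is positive, (A.8) implies that $\hat q=\tilde q$ with probability tending to one. If the limit is zero, (ii) applies with $a=p$. Then both $\hat q_x$ and $\tilde q$ are optimal, and so is $\hat q$. □

**Proof of Theorem Mx.**

*Upper bound.* Take $\varepsilon=0$ and $v=24$. Every sequence from $\mathcal C_n(\delta,\eta)$ has $R_*\ge n/50$ and satisfies Assumptions 1(b) and 2. Bounds valid along every such sequence are uniform over the class.

For $\eta\ge0$, we have $S_q\le\eta n$. Hence $\gamma\le1200\eta\le1$ and $F_*/R_*\le1200(\delta+\eta)$. Theorem Rx gives $\mathcal R(\delta,\eta)\le K\sqrt{\delta+\eta}$.

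For $\eta<0$, the class is contained in $\mathcal C_n(\delta,0)$, so $\mathcal R(\delta,\eta)\le K\sqrt\delta$. For a second bound, redefine $T_b(q,p)$ by taking $A_1=A_2=M_b$ and $\nu=0$ in (2.1). Then $\rho_i\ge|\eta|$ and $|w_i|\le1/2$, so Lemma W(i) applies with $\kappa=1/(2|\eta|)$. Case (b) of Lemma N holds with the same proof, and Step 1 above is unchanged.

In Step 2, all $S_q$ vanish, $\gamma=0$, and $2|g'Cg|\le B_b/|\eta|$. Thus (A.6) holds with $\mathcal E_q=F_b/|\eta|+\xi(F_b+6R_q)$. This yields

$$(1-6\xi)R_{\hat q_x}\le(1+6\xi)R_*+2\big(|\eta|^{-1}+\xi\big)F_b .$$

By (A.5) and (A.7), $\mathcal R(\delta,\eta)\le2400\,\delta/|\eta|$. It remains to note that $\min(\sqrt\delta,\delta/|\eta|)\le2\psi(\delta,\eta)$.

*Lower bound: two states with the same law.* Fix a power of two $k\ge4$, integers $1\le k_1\le k/4$ and $0\le k_0\le k/2$, and a number $d\in(0,1]$. Put $\varphi=k_1/k$.

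Divide the sample into independent, identically constructed blocks of $10k$ observations. Every candidate projection will be block diagonal. The fewer than $10k$ leftover observations have zero regressors, $g_i=0$ and $N(0,2)$ errors. Each block consists of three groups, of sizes $k$, $k$ and $8k$.

Take an orthonormal basis of $\mathbb R^k$ whose entries are $\pm k^{-1/2}$, given by a Sylvester–Hadamard matrix. Let $f_j^+$ and $f_j^-$ be its $j$th vector placed in the first and second group, respectively, and let $\bar f_j=(f_j^++f_j^-)/\sqrt2$.

Partition $\{1,\dots,k\}$ into sets $J_0,J_1,J_2,J_3$ of sizes $k_0$, $k_1$, $k_1$ and $k-2k_1-k_0$. Define

$$\tau_j=\begin{cases}d,&j\in J_0,\\1/\varphi,&j\in J_1\cup J_2,\\k^2,&j\in J_3,\end{cases}\qquad z_j^\pm=\sqrt{\tau_j\pm d}\,f_j^++\sqrt{\tau_j\mp d}\,f_j^- .$$

In state $\pm$, the errors are independent Gaussian, with variances $2\mp d$, $2\pm d$ and $2$ in the three groups. The regression function on the block is drawn as $\sum_j\theta_jz_j^\pm$, where the $\theta_j$ are standard normal and independent of each other and of the errors.

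In both states, the pairs $(y'f_j^+,\,y'f_j^-)$ are independent centered Gaussian vectors with covariance matrices

$$\begin{pmatrix}\tau_j+2&\sqrt{\tau_j^2-d^2}\\ \sqrt{\tau_j^2-d^2}&\tau_j+2\end{pmatrix}.$$

The third group is independent $N(0,2)$ noise. So the marginal law of $y$ is the same in the two states.

*The candidates.* Let $\mathcal N$ be the span of the indicators of $2k$ disjoint quadruples in the third group. Within each block, define the column spaces

$$q_\pm=\operatorname{span}\big(\{f_j^\pm\}_{j\in J_1}\cup\{\bar f_j\}_{j\in J_3}\big),\qquad a_0=\operatorname{span}\{\bar f_j\}_{j\notin J_0}\oplus\mathcal N,$$

$$a_\pm=\operatorname{span}\{z_j^\pm\}_{j=1}^k\oplus\mathcal N .$$

The models $a_\pm$ are used only when $k_0=0$. Each model has at least $k/4$ dimensions per block, so $m_q\ge n/50$ for large $n$.

Because all basis entries have square $1/k$,

$$h_{q_\pm},\,h_{a_0}\le\frac12-\frac{k_0}{2k},\qquad h_{a_\pm}=\frac12+\frac1{2k}\sum_j\frac d{\tau_j}\le\frac12+\frac32d\varphi^2 . \tag{A.9}$$

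In state $\pm$, model $a_\pm$ is exactly correct. The squared distance from $z_j^\pm$ to the line spanned by $\bar f_j$ is $\tau_j-(\tau_j^2-d^2)^{1/2}\le d^2/\tau_j$. By the law of large numbers, in either state,

$$\operatorname{plim}\Delta_g(a_0)\le\frac1{10}\Big(\frac{2dk_0}{k}+3d^2\varphi^2\Big). \tag{A.10}$$

*The losses.* Consider state $+$; the other state is symmetric. Let

$$\chi=\sum_{j\in J_3}\Big(\tau_j-\sqrt{\tau_j^2-d^2}\Big)\le \frac{d^2}{k}\le k_1d .$$

The expected squared error of $q_+$ on one block is the sum of a bias part and a variance part:

$$\begin{aligned}\ell&=\big[2dk_0+(k-k_1d)+2k+\chi\big]+\big[k_1(2-d)+2(k-2k_1-k_0)\big]\\&=5k-2k_1(1+d)-2k_0(1-d)+\chi\ \le\ 5k .\end{aligned}$$

For $q_-$ the expected squared error is $\ell+4k_1d$. For $a_0$ it is at least $2dk_0+2(k-k_0)+4k$. For $a_\pm$ it is at least $k(2-d)+4k$.

Each of the last two quantities is at least $5k-2k_0(1-d)$, which is at least $\ell+3k_1d$. By the law of large numbers, with probability tending to one, every model other than $q_+$ has loss greater than $(1+\varphi d/2)L(q_+)$.

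Since $y$ has the same law in both states, any feasible rule satisfies

$$\Pr\nolimits_+\{\check q\ne q_+\}+\Pr\nolimits_-\{\check q\ne q_-\}\ge1 .$$

For each $n$, one of the states therefore gives a loss ratio above $1+\varphi d/2$ with probability at least $1/2-o(1)$.

Suppose that the drawn configuration lies in $\mathcal C_n(\delta,\eta)$ with probability tending to one. Conditioning on $g$ then yields a nonrandom sequence in the class with the same lower bound on this probability. Hence $\mathcal R(\delta,\eta)\ge\varphi d/2$.

*Choice of parameters.* We may assume that $\psi(\delta,\eta)>0$.

If $\eta\ge0$, take $d=1$, $k_1=1$ and $k_0=0$. Let $k$ be the smallest power of two with $2/k^2\le\max(\delta,\eta)$. Use $Q=\{q_+,q_-,a_+,a_-\}$ if $\eta\ge\delta$, and $Q=\{q_+,q_-,a_0\}$ otherwise. Membership in the class follows from (A.9) and (A.10). Minimality of $k$ gives $8/k^2>(\delta+\eta)/2$, so

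$$\frac{\varphi d}2=\frac1{2k}>\frac{\sqrt{\delta+\eta}}8 .$$

If $\eta<0$, take $d=\psi(\delta,\eta)$, a power of two $k\ge1/|\eta|$, $k_1=k/4$ and $k_0=\lceil2|\eta|k\rceil\le3|\eta|k$. Use $Q=\{q_+,q_-,a_0\}$. By (A.9), all leverages are at most $1/2+\eta$. Since $d|\eta|\le\delta$ and $d^2\le\delta$, the bound in (A.10) is at most $0.7\delta$. Finally, $\varphi d/2=\psi(\delta,\eta)/8$. □

**Proof of Corollaries MxE and MxL.** The classes increase with $\eta$, so we may take $0<\eta\le1/1200$. Use the four-candidate construction above with $\delta=0$. By the law of large numbers, $\sum_ig_i^4\le K_\eta n$ with probability tending to one, for a constant $K_\eta$. Intersecting with this event before conditioning on $g$ proves Corollary MxE.

For Corollary MxL, carry out the same construction on $\lfloor\sqrt n\rfloor$ observations. Give all other observations zero regressors, $g_i=0$ and $N(0,2)$ errors. The two states still have the same law, and the added observations do not affect loss ratios, so the same argument applies.

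Now $m_q$ is of order $\sqrt n$, and $B_q\le\|g\|^2=O(\sqrt n)$. Hence Assumption 1(a) and Conditions M and G hold. □
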